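# The Size of Strong Relaxations of 0−1 Hyperbolic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reformulations of Tawarmalani, Ahmed and Sinahidis for a sum of $m$ ratios in $n$ binary variables have order $mn$ constraints. We prove that, for $m\le n/2$, this order is the worst-case price of their bounds. A linear relaxation that is as tight as any one of them, for all nonnegative weights on the ratios and all added linear terms, may need $m(n-m)$ inequalities. The same order holds for convex constraints of bounded dimension. We then give two ways around this bound when each denominator is positive and varies by a bounded factor over the hypercube. First, $m$ second-order cones and a number of inequalities polynomial in $n$ alone dominate the smallest linear reformulation. Second, for fixed $\varepsilon>0$, a linear relaxation of size $O(m+m^{1-c}n)$, with $c>0$, approximates the concave envelope of each ratio within $\varepsilon$ times the range of that ratio.

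**Key words:** Fractional programming, Convex extensions, Extended formulations

## 1. Introduction

We study relaxations of the 0−1 hyperbolic program

$$(H)\qquad \max\Big\{\sum_{i=1}^m h_i(x)\ \Big|\ x\in\{0,1\}^n\Big\},\qquad h_i(x)=\frac{a_{i0}+a_i^Tx}{t_i(x)},$$

where $t_i(x)=b_{i0}+b_i^Tx$ is positive on $U^n=[0,1]^n$. The *spread* of an instance is the largest of the quotients $\max_{U^n}t_i/\min_{U^n}t_i$. Linear side constraints may be appended to all the relaxations that we construct. Applications, including facility location and assortment planning, are surveyed in [5].

Li [11] and Wu [18] linearized (H) with one continuous variable for every pair of a ratio and a binary variable. Tawarmalani, Ahmed and Sinahidis [17] used convex extensions to develop this approach into eight reformulations, (R1)–(R8). Each has order $mn$ variables and constraints [17, Table 1].

Later work has traded size against strength. Borrero et al. [4] reduced the size for integer data through binary expansions, which add integer variables and can weaken the relaxation. Şen et al. [15] and Mehmanchi et al. [14] strengthened the linearizations with conic constraints. He et al. [10] obtained tighter relaxations in larger spaces.

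These results leave open whether the bounds of [17] can be had with substantially fewer constraints. For 0−1 quadratic programs, a linear number of constraints can retain the bound of a much larger linearization for a given objective [1]. Moreover, lower bounds for single ratios cannot simply be added, since ratios may share auxiliary variables. Extension complexity fails to be additive even for Cartesian products [12]. We know of no earlier lower bound of order $mn$ that permits such sharing.

In this paper, we prove such a bound and examine its limits. Table 1 lists the results.

*Table 1.* Number of constraints needed for a given strength

| Required strength | Setting | Size |
|---|---|---|
| As tight as one of (R1)–(R8) | linear, $m<n$, worst case | at least $m(n-m)$ |
| As tight as one of (R1)–(R8) | convex constraints of dimension at most $d$, $m<n$, worst case | at least $m(n-m)/(d+1)^2$ |
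| As tight as (R3) | second-order cones, spread at most 2 | $O(m+n^4)$ |
| Within $\varepsilon$ of each envelope | linear, fixed $\varepsilon$, bounded spread | $O(m+m^{1-c}n)$ |
| Within $1/(300q^2)$ of each envelope | linear, $2\le q\le n-m$, worst case | $\Omega(mq/\log q)$ |

The lower bounds concern systems that represent the individual ratios and therefore serve all weightings of them, as (R1)–(R8) do. Some requirement of this kind is necessary, because one inequality reproduces the root bound of one fixed objective. The constructions are asymptotic, and we make no computational claims for them.

Section 2 defines the model. Section 3 proves the main lower bound. Section 4 treats programs with many ratios, and Section 5 treats approximation.

## 2. Relaxations and Their Slack Matrices

DEFINITION 2.1. A *relaxation* of (H) is a system in $x$, $g=(g_1,\dots,g_m)$ and any number of auxiliary variables, such that $(x,h(x))$ extends to a solution for every binary $x$. It consists of linear equations and $r$ constraints $L_\theta\in K_\theta$, where $L_\theta$ is an affine map of the variables and $K_\theta\subseteq\mathbb R^{d_\theta}$ is convex. Its *size* is $r$ and its *width* is $\max_\theta d_\theta$. It is *linear* if each of the $r$ constraints is one linear inequality.

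DEFINITION 2.2. A relaxation $R$ *dominates* $R'$ if, for all $w\in\mathbb R^m_+$ and $c\in\mathbb R^n$, the supremum of $w^Tg+c^Tx$ over $R$ is at most that over $R'$.

We use the names (R1)–(R8) for the continuous relaxations of the models in [17], built with the tightest bounds on the fractional terms. We recall the rows that we need, omitting the index $i$.

Let $f\in[f^l,f^u]$ stand for $1/t$. Models (R1), (R2), (R4), (R5), (R6) and (R8) contain

$$g=a_0f+\sum_ja_ju_j,\quad b_0f+\sum_jb_ju_j=1,\quad u_j\le f^ux_j,\quad u_j\le f+f^l(x_j-1).\tag{1}$$

Let $g^l$ and $g^u$ be the extreme values of $h$ on $U^n$. Model (R3), which is contained in (R4), (R7) and (R8), consists of $x\in U^n$ and

$$\begin{aligned}&b_0g+\textstyle\sum_jb_jv_j=a_0+a^Tx,\\&v_j\ge\max\{g^lx_j,\ g+g^u(x_j-1)\}&&\text{if }b_j>0,\\&v_j\le\min\{g^ux_j,\ g+g^l(x_j-1)\}&&\text{if }b_j<0.\end{aligned}\tag{2}$$

Thus (R3) has size at most $2mn+2n$. For $z\in\{0,1\}^n$, put

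$$A_z(x)=\sum_j\big(b_j(x_j-z_j)\big)^+,\qquad C_z(x)=\sum_j\big(b_j(z_j-x_j)\big)^+.$$

Both functions are affine and nonnegative on $U^n$, and $A_z-C_z=t-t(z)$.

LEMMA 2.3. *For $x\in U^n$, the largest $g$ permitted by (2) is the largest $g$ satisfying*

$$t(z)\,g\le a_0+a^Tx-g^lA_z(x)+g^uC_z(x)\qquad\text{for all }z\in\{0,1\}^n.\tag{3}$$

*Proof.* For either sign of $b_j$, the two bounds on $v_j$ read
$$b_jv_j\ge b_jz_jg+g^l\big(b_j(x_j-z_j)\big)^+-g^u\big(b_j(z_j-x_j)\big)^+,\qquad z_j=0,1.$$
If $b\ne0$, the sum $\sum_jb_jv_j$ is unbounded above, so the equation in (2) can be met exactly when (3) holds. If $b=0$, both largest values equal $h(x)$. □

The *slack matrix* of finitely many linear inequalities in $(x,g)$ and finitely many binary points records the slack of each inequality at each $(x,h(x))$. The next lemma is a form of the factorization theorems of Yannakakis [19] and Gouveia et al. [9].

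LEMMA 2.4. *If the inequalities are valid for a relaxation of size $r$, their slack matrix is a sum $M_0+M_1+\dots+M_r$ of nonnegative matrices, where $M_0$ is constant along each row. For $\theta\ge1$, the rank of $M_\theta$ is at most $d_\theta+1$, and at most one if constraint $\theta$ is a linear inequality.*

*Proof.* Extend each point to a solution. Unless constraint $\theta$ is a linear inequality, replace $K_\theta$ by the convex hull of the values of $L_\theta$ at these solutions. This gives a nonempty polyhedron on which the given inequalities remain valid.

By Farkas' lemma, each slack is, modulo the equations, a nonnegative constant plus a nonnegative combination of the slacks of the inequalities defining this polyhedron. Group the terms by $\theta$ and evaluate them at the chosen solutions. Group $\theta$ is an affine function of $L_\theta$. For a linear inequality, it is a multiple of one fixed slack. □

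## 3. A Lower Bound on the Size of the Reformulations

Our argument has two steps. A zero pattern, as in the fooling set method (see [8]), shows that a constraint can serve only a few ratios. A rank computation then shows that each ratio needs many constraints.

LEMMA 3.1. *Let the rows and columns of $M$ be indexed by $\{1,\dots,m\}\times\{0,\dots,q\}$, with $q\ge1$. Suppose there are numbers $c_l>0$ such that, whenever $k\le l$,*

$$M_{(i,k),(i',l)}=\begin{cases}c_l\,(l-k)&\text{if }i=i',\\0&\text{if }i\ne i'.\end{cases}\tag{4}$$

*If $M$ is a sum of nonnegative matrices $M_\theta$ of ranks $\rho_\theta$, then $\sum_\theta\rho_\theta^2\ge mq$.*

*Proof.* Say that $\theta$ *serves* $i$ if $M_\theta$ has a positive entry in some position $((i,k),(i,l))$ with $k\le l$.

Suppose that $\theta$ serves $p$ distinct indices. Choose one such position $((i_s,k_s),(i_s,l_s))$ for each, numbered so that $k_1\le\dots\le k_p$. For $s<s'$, we have $k_s\le k_{s'}\le l_{s'}$. Hence $M$, and with it $M_\theta$, vanishes in row $(i_s,k_s)$ and column $(i_{s'},l_{s'})$. The chosen rows and columns form a triangular submatrix of $M_\theta$ with positive diagonal. Therefore $p\le\rho_\theta$.

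Now fix $i$ and define

$$N_{kl}=\frac1{c_l}\sum_{\theta\text{ serves }i}(M_\theta)_{(i,k),(i,l)}.$$

Then $N\ge0$, and $N_{kl}=l-k$ for $k\le l$. We claim that rows $0,\dots,q-1$ of $N$ are linearly independent.

Suppose that $\sum_{k\le K}\alpha_kN_{kl}=0$ for all $l$, where $K\le q-1$ and $\alpha_K\neq0$. Since $N_{01}=1$, we have $K\ge1$. The affine function $l\mapsto\sum_{k\le K}\alpha_k(l-k)$ vanishes at $K$ and $K+1$, and so vanishes identically. Subtracting it in column $K-1$ gives

$$0=\sum_{k\le K}\alpha_k\big(N_{k,K-1}-(K-1-k)\big)=\alpha_K\,(N_{K,K-1}+1).$$

This contradicts $N\ge0$ and proves the claim.

It follows that $\sum_{\theta\text{ serves }i}\rho_\theta\ge q$. When these inequalities are summed over $i$, each $\theta$ occurs at most $\rho_\theta$ times. □

Let $n=m+q$. Write $y_i=x_{q+i}$ and $\sigma=x_1+\dots+x_q$, and consider the instances

$$(H1)\quad h_i=\frac{\sigma/q}{2-y_i},\qquad\qquad(H3)\quad h_i=\frac{q\,y_i}{q+\sigma},\qquad i=1,\dots,m.$$

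Both have spread two, and every ratio has minimum zero and maximum one.

THEOREM 3.2. *Let $1\le m<n$, and let $R'$ be any of (R1)–(R8). On one of (H1) and (H3), every linear relaxation that dominates $R'$ has size at least $m(n-m)$. Every relaxation of width $d$ that dominates $R'$ on that instance has size at least $m(n-m)/(d+1)^2$.*

*Proof.* Call a binary point *of level $l$* if $x_1=\dots=x_l=1$ and $x_{l+1}=\dots=x_q=0$.

Suppose that $R'$ contains (1), and take (H1). Here $f^l=1/2$ and $f^u=1$. The rows $2f-u_{q+i}=1$ and $u_{q+i}\le y_i$ give $f\le(1+y_i)/2$. Hence $u_j\le(x_j+y_i)/2$ as well as $u_j\le x_j$. Consequently, $R'$ implies

$$2q\,g_i\le\sum_{j\le k}(x_j+y_i)+2\sum_{k<j\le q}x_j,\qquad k=0,\dots,q.\tag{5}$$

At a point of level $l$, the slack of (5) is

$$y_i\,(k-l)^++(1-y_i)\,(l-k)^+.\tag{6}$$

Let column $(i',l)$ be the point of level $l$ at which $y_{i'}$ is the only zero entry of $y$. Then (4) holds with $c_l=1$.

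Suppose instead that $R'$ contains (2), and take (H3). Inequality (3), for a point $z$ of level $k$, becomes

$$(q+k)\,g_i\le q\,y_i+\sum_{j\le k}(1-x_j).$$

Let column $(i',l)$ be the point of level $l$ at which $y_{i'}$ is the only nonzero entry of $y$. For $k\le l$, the slack is $y_i\,q(l-k)/(q+l)$. Thus (4) holds with $c_l=q/(q+l)$.

In both cases, the inequalities bound $g_i$ from above, so they are valid for every dominating relaxation. Apply Lemma 2.4. Each row of the slack matrix contains a zero, so $M_0=0$. Lemma 3.1 now gives both bounds. □

When $m\to\infty$ and $m=o(n)$, (R3) is therefore within a factor $2+o(1)$ of the smallest worst-case size of a linear relaxation of its strength. For $m>n/2$, padding $\lfloor n/2\rfloor$ hard ratios with constant ones gives the bound $\lfloor n^2/4\rfloor$. Hence the order $mn$ is optimal whenever $m=O(n)$.

REMARK 3.3. Exponential and power cone constraints have width three. A second-order cone of dimension $e\ge3$ can be represented by $e-2$ cones of dimension three (see [3]). Thus a dominating conic quadratic model needs total cone dimension at least $m(n-m)/16$, with each linear inequality counted as one dimension.

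REMARK 3.4. The proof uses only the listed test points. After adding $q$ variables that occur in no ratio, these points can all be given the same number of ones. The bounds, with $mq$ in place of $m(n-m)$, therefore hold for cardinality constrained programs with $n=m+2q$, even if the relaxation need contain only the feasible points.

## 4. Reformulating Programs with Many Ratios

We next show that, for (R3) and bounded spread, some restriction on $m$ is necessary in the conic form of Theorem 3.2. All ratios will share one copy of the Sherali–Adams constraints [16]. The hierarchy of [10] also works with products of binary variables. Here each ratio adds only one cone, a weighted version of the inequality $ft\ge1$ used in [15, 17].

THEOREM 4.1. *Let $\kappa\ge2$ and $\nu=\lceil\kappa(\kappa-2)\rceil$. Every instance of spread at most $\kappa$ has a relaxation that dominates (R3) and has at most $m$ three-dimensional second-order cone constraints and $(2n+1)^{\nu+4}$ linear inequalities.*

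*Proof.* For a polynomial $F$ of degree at most $\nu+4$, let $[F]$ be the result of applying $x_j^2=x_j$ and replacing each nonlinear monomial by a new variable. Impose $[\Pi]\ge0$ for every product $\Pi$ of at most $\nu+4$ *literals* $x_j$ or $1-x_j$.

Call a polynomial *$k$-positive* if it is a nonnegative combination of products of at most $k$ affine functions that are nonnegative on $U^n$. Each such affine function is a nonnegative combination of literals and the constant one. Hence $[F]\ge0$ whenever $F$ is $(\nu+4)$-positive.

Consider one ratio. A constant ratio is represented by an equation. Otherwise, normalize so that $\min t=1$, $g^l=0$ and $g^u=1$, and write $h=\alpha/t$. Inequality (3) becomes

$$s\,g\le\alpha+C_z,\qquad s=t(z)\ge1.\tag{7}$$

The affine functions $\alpha$ and $t-\alpha$ have minimum zero on $U^n$. Thus $\alpha=\sum_j\alpha_j\ell_j$ and $t-\alpha=\sum_j\beta_j\ell'_j$, where $\alpha_j,\beta_j\ge0$ and $\ell_j,\ell_j'$ are literals of $x_j$. The equality $\min t=1$ says that $\sum_{\ell_j\ne\ell_j'}\min\{\alpha_j,\beta_j\}=1$. Define

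$$\lambda=\sum_{\ell_j\ne\ell'_j}\min\{\alpha_j,\beta_j\}\,\ell_j,\qquad\mu=1-\lambda,\qquad\alpha'=\alpha-\lambda,\qquad\beta'=t-\alpha-\mu.$$

These four functions are nonnegative on $U^n$. With $\tau=t-1$, we have $\alpha'+\beta'=\tau$ and $h=\lambda+(\alpha'\mu-\beta'\lambda)/t$.

Let $\rho=1-t/\kappa$, $e=\rho^\nu$ and $p=\kappa^{-1}\sum_{0\le l<\nu}\rho^l$, so that $tp+e=1$. (If $\nu=0$, then $e=1$ and $p=0$.) Put

$$P=\lambda+\alpha'\mu\,(p+e)-\beta'\lambda\,p,\qquad Q=e\,(\alpha'\mu\tau+\beta'\lambda).$$

Since $p+e/t=1/t$, we obtain $h=P-Q/t$, that is, $Pt=\alpha+Q$. The cone constraint for this ratio is

$$([P]-g)\,[Qt]\ge[Q]^2,\qquad[P]-g\ge0,\qquad[Qt]\ge0.\tag{8}$$

It holds at every binary point with $g=h(x)$.

It remains to derive (7). From (8), $s([P]-g)-2[Q]+[Qt]/s\ge0$. Set $G=P-Q/s$. Using $Pt=\alpha+Q$ and $A_z-C_z=t-s$, we get

$$\alpha+C_z-sg\ \ge\ [\alpha+C_z-sP+2Q-Qt/s]\ =\ [\,GA_z+(1-G)C_z\,].$$

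It therefore suffices to show that $G$ and $1-G$ are $(\nu+3)$-positive.

First, the polynomial

$$W=p+e(1-\tau)=\frac1\kappa\sum_{0\le l<\nu}(\rho^l-\rho^\nu)+e\Big(\frac\nu\kappa+1-\tau\Big)$$

is $(\nu+1)$-positive. Indeed, $\rho^l-\rho^\nu=(1-\rho)(\rho^l+\dots+\rho^{\nu-1})$ and $\tau\le\kappa-1\le\nu/\kappa+1$. Next, $p_1=W+e\tau(1-1/s)$ is $(\nu+1)$-positive and $p_2=p+e/s$ is $\nu$-positive. Direct substitution gives

$$G=\lambda+\alpha'\mu p_1-\beta'\lambda p_2,\qquad1-\tau p_2=p_1,\qquad1-\tau p_1=W+e\tau^2/s.$$

Together with $\alpha'+\beta'=\tau$, these identities yield

$$G=\lambda(p_1+\alpha'p_2)+\alpha'\mu p_1,\qquad1-G=\mu\,(W+e\tau^2/s+\beta'p_1)+\beta'\lambda p_2.$$

Both expressions are $(\nu+3)$-positive. Hence (7) holds, and Lemma 2.3 gives dominance. □

Taking $z=x$ in (3) shows that the system forces $g_i\le h_i(x)$ at binary points. It is thus an exact reformulation of (H). At spread two its size is $O(m+n^4)$, which is $o(mn)$ when $n\to\infty$ and $m/n^3\to\infty$.

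## 5. Approximate Envelopes of the Ratios

Let $\operatorname{conc}h_i$ be the smallest concave function on $U^n$ that is at least $h_i$ at the binary points.

DEFINITION 5.1. A relaxation is *$\varepsilon$-tight* if all its solutions satisfy $x\in U^n$ and

$$g_i\le\operatorname{conc}h_i(x)+\varepsilon\,(g_i^u-g_i^l),\qquad i=1,\dots,m.$$

Suppose that the ratios are relaxed separately over a face of $U^n$, sharing only $x$. At each $x$ in that face, the resulting system admits $g_i=\operatorname{conc}h_i(x)$ for all $i$. Therefore, at every node obtained by fixing variables in (H), an $\varepsilon$-tight relaxation loses at most $\varepsilon\sum_i(g_i^u-g_i^l)$ against any such system. This includes (R1)–(R8) rebuilt at the node, as in the algorithm of [17].

### 5.1. A SMALLER RELAXATION

THEOREM 5.2. *For all $\kappa\ge1$ and $0<\varepsilon<1$, there are constants $C$ and $c=\Omega((\varepsilon/\kappa)^8)$ such that every instance of spread at most $\kappa$ has an $\varepsilon$-tight linear relaxation of size at most $C(m+m^{1-c}n)$.*

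Local distributions and subsampling are familiar tools for dense constraint satisfaction problems [2, 7]. We make no density assumption. Instead, we sample the large coefficients of each ratio separately and let all ratios share the samples for their small coefficients.

We use the following result of Marcus et al. [13]. For all $N\ge1$ and $K\ge3$, there is a nonnegative integer $N\times N$ matrix $B$, with all row and column sums equal to $K$, such that $\|Bz\|_2\le2\sqrt{K-1}\,\|z\|_2$ whenever $\sum_jz_j=0$. By the Cauchy–Schwarz inequality, a uniformly random row $J$ then satisfies

$$\mathbb E\Big|\frac NK(Bz)_J-\sum_jz_j\Big|\le2\sqrt{N/K}\,\|z\|_2\qquad\text{for all }z\in\mathbb R^N.\tag{9}$$

*Proof of Theorem 5.2.* Let $\eta=1/\lceil352\kappa/\varepsilon\rceil$, $k=\eta^{-8}$, $T=\lceil m^{1/(k+1)}\rceil$ and $D=\lceil n/T\rceil$.

*Step 1. Normalization.* Represent constant ratios by equations, and normalize the others as in Section 4. Then $h=\phi(\alpha,t)$ on $U^n$, where $\phi(\alpha,t)=\min\{1,\alpha^+/\max\{t,1\}\}$. This function is 1-Lipschitz on $\mathbb R^2$ in the $\ell_1$ norm. Both $\alpha$ and $t$ vary by at most $\kappa$ on $U^n$. We may therefore write

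$$\frac{h(x)}{2\kappa}=\psi\Big(\sum_jv_jx_j\Big),\qquad v_j\in\mathbb R^2,\qquad\pi_j=\|v_j\|_1,\qquad\sum_j\pi_j\le1,$$

with $\psi$ 1-Lipschitz. From now on, $h$ and $g$ refer to this rescaled ratio. It suffices to obtain an error of at most $176\eta$.

*Step 2. Samplers.* Ignore indices with $\pi_j=0$. Divide the others into

$$I_1=\{j:\pi_j>\eta^4\},\qquad I_2=\{j:T/n<\pi_j\le\eta^4\},$$

and the remainder $I_3$. For each class $I$, we construct a random vector $\omega\in\mathbb R_+^I$ with finitely many outcomes, each having at most $k$ nonzero entries, such that

$$\mathbb E\,\omega_j=1,\qquad\mathbb E\Big|\sum_{j\in I}(\omega_j-1)z_j\Big|\le3\eta^4\quad\text{whenever all }|z_j|\le\pi_j.\tag{10}$$

Empty classes need no construction. For $I_1$, which has fewer than $\eta^{-4}\le k$ elements, take $\omega_j=1$.

For $I_2$, split index $j$ into $\lceil\pi_jD\rceil$ copies and divide $z_j$ equally among them. There are $N\le2D$ copies, and the resulting vector has Euclidean norm at most $D^{-1/2}$. Choose a random row of a matrix $B$ with $K=k$. Let $\omega_j$ be $N/k$ times the average entry of this row over the copies of $j$. Then $\mathbb E\,\omega_j=1$, and (9) bounds the error by $2\sqrt2\,\eta^4$. There are at most $2D$ outcomes.

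For $I_3$, use one matrix $B$ with $N=n$ and $K=kT$, common to all ratios. Choose a random row $J$ and set $\omega'_j=(n/K)B_{Jj}$. Since $\|z\|_2^2\le T/n$, the error of $\omega'$ is at most $2\eta^4$.

To reduce the support, let $S=\sum_{j\in I_3}\omega'_j\pi_j$. If $S=0$, set $\omega=0$. Otherwise, draw $k$ independent indices with probabilities $\omega_j'\pi_j/S$, and let $\omega_j$ be $S/(k\pi_j)$ times the number of draws of $j$. Given $J$, the sum $\sum_j\omega_jz_j$ has mean $\sum_j\omega'_jz_j$ and standard deviation at most $S/\sqrt k$. As $\mathbb ES\le1$, (10) follows. Over all ratios, at most $n(kT+1)^k$ supports occur for this class.

*Step 3. The linear program.* Impose $x\in U^n$. For every support $F$ that occurs in a sampler, introduce variables forming a probability distribution $\mu_F$ on $\{0,1\}^F$ with mean $(x_j)_{j\in F}$.

For a ratio and a class $I_s$, draw $\omega$, then draw $\xi$ from $\mu_{\operatorname{supp}\omega}$, with $\xi_j=0$ off the support. Put $Z_s=\sum_{j\in I_s}\omega_j\xi_jv_j$. Let $\hat Z_s$ be a nearest point to $Z_s$ in $\Gamma=\eta\mathbb Z^2\cap[-1,1]^2$, with a fixed rule for ties. The law of $\hat Z_s$ is linear in the variables $\mu_F$. Since $\|Z_s\|_1\le\sum_{j\in I_s}\omega_j\pi_j$, (10) gives

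$$\mathbb E\|Z_s-\hat Z_s\|_1\le\eta+\mathbb E\Big(\sum_{j\in I_s}\omega_j\pi_j-1\Big)^+\le4\eta.\tag{11}$$

For each ratio, introduce a probability distribution $\Lambda$ on $\Gamma^3$ whose marginals are the laws of $\hat Z_1,\hat Z_2,\hat Z_3$. Impose

$$g\le\sum_{\zeta\in\Gamma^3}\Lambda(\zeta)\,\psi(\zeta_1+\zeta_2+\zeta_3)+30\eta.\tag{12}$$

The number of inequalities is at most

$$2n+2^k\big(m(1+2D)+n(kT+1)^k\big)+m(|\Gamma|^3+1).$$

This is $O(m+m^{1-c}n)$ with $c=1/(k+1)$.

If $x$ is binary, take each $\mu_F$ to be a point mass and $\Lambda$ to be the product of its marginals. By (10) and (11), $\hat Z_s$ is within $10\eta$ of $\sum_{j\in I_s}v_jx_j$ in expectation. Hence $g=h(x)$ satisfies (12), and the system is a relaxation.

*Step 4. An affine majorant.* For every $x\in U^n$, there is an affine function $\ell(X)=c_0+\sum_jc_jX_j$ that is at least $h$ at binary points and satisfies

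$$\ell(x)=\operatorname{conc}h(x),\qquad|c_j|\le\pi_j\quad(j\ge1).$$

For interior $x$, linear programming duality gives a majorant that is tight on the support of an optimal distribution with mean $x$. Both values of each coordinate occur in that support. Flipping coordinate $j$ changes $h$ by at most $\pi_j$, which gives $|c_j|\le\pi_j$. For boundary points, pass to a limit, using the continuity of the polyhedral function $\operatorname{conc}h$.

*Step 5. Tightness.* Take any solution of the linear program, and let $\ell$ be the majorant for its $x$. Draw $\zeta$ from $\Lambda$. For each class, draw $(\omega,\xi)$ from its law conditional on $\hat Z_s=\zeta_s$. Each class keeps its original law, so $\mathbb E\,\omega_j\xi_j=x_j$. By (11) and (12),

$$g\le\mathbb E\,\psi\Big(\sum_j\omega_j\xi_jv_j\Big)+42\eta.\tag{13}$$

We now compare each outcome with a binary point $X$. The vectors $u_j=(v_j,c_j)/\pi_j$ lie in $[-1,1]^3$ and have $\ell_1$ norm at most two. Partition this box into cubes of side $\eta$. Group the indices of $I_2$, and separately those of $I_3$, by the cube containing $u_j$. This gives at most $16\eta^{-3}$ groups.

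For a group $G$, put $\Delta_G=|\sum_{j\in G}(\omega_j-1)\pi_j|$. By (10), $\mathbb E\Delta_G\le3\eta^4$. The number $\sum_G\omega_j\xi_j\pi_j$ lies between zero and $\sum_G\pi_j+\Delta_G$, and every $\pi_j$ in the group is at most $\eta^4$. We can thus choose binary $X_j$, $j\in G$, with

$$\Big|\sum_{j\in G}(\omega_j\xi_j-X_j)\pi_j\Big|\le\Delta_G+\eta^4.$$

On $I_1$, set $X=\xi$. Comparing each $u_j$ with one member of its group gives

$$\Big\|\sum_j(\omega_j\xi_j-X_j)(v_j,c_j)\Big\|_1\le2\sum_G(\Delta_G+\eta^4)+3\eta\sum_j(\omega_j+1)\pi_j.$$

The right side has expectation at most $128\eta+6\eta$. Since $\psi(\sum_jv_jX_j)\le\ell(X)$ and $\psi$ is 1-Lipschitz,

$$\mathbb E\,\psi\Big(\sum_j\omega_j\xi_jv_j\Big)\le c_0+\sum_jc_j\,\mathbb E\,\omega_j\xi_j+134\eta=\operatorname{conc}h(x)+134\eta.$$

Together with (13), this gives the error $176\eta$. □

### 5.2. THE PRICE OF ACCURACY

Theorem 3.2 relies on exact zeros. Our last result shows that, up to a logarithmic factor, the linear lower bound for (H1) survives an inverse polynomial tolerance. As in [6], the tolerance adds a constant to the slack matrix.

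THEOREM 5.3. *Let $q\ge2$ and $0\le\varepsilon\le1/(300q^2)$. Every $\varepsilon$-tight linear relaxation of (H1) has size $\Omega(mq/\log q)$.*

*Proof.* Inequalities (5) hold for the envelopes. They are therefore valid for the relaxation once $\delta=2q\varepsilon$ is added to their right sides. Use as columns the points of every level $l$, with every $y\in\{0,1\}^m$. By (6) and Lemma 2.4,

$$y_i(k-l)^++(1-y_i)(l-k)^++\delta=\sum_{\theta=0}^ru_\theta(i,k)\,v_\theta(l,y),\qquad u_\theta,v_\theta\ge0.\tag{14}$$

Discard terms with $v_\theta\equiv0$. For uniformly random $y$, put

$$\bar v_\theta(l)=\mathbb E\,v_\theta(l,y),\qquad\hat v_{\theta i}(l)=\mathbb E\,(-1)^{y_i}v_\theta(l,y).$$

Say that $i$ *owns* $\theta$ if $\sum_l|\hat v_{\theta i}(l)|\ge\frac12\sum_l\bar v_\theta(l)$. Let $p_\theta$ be the number of owners of $\theta$, and let $R_i$ be the sum of $1/p_\theta$ over the terms owned by $i$. Then $\sum_iR_i\le r+1$, so it suffices to prove $R_i=\Omega(q/\log q)$ for each $i$.

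Fix $i$, and assume $R_i\le q$, since otherwise there is nothing to prove. Call $\sum_{k,l}u_\theta(i,k)\bar v_\theta(l)$ the *mass* of $\theta$.

We first bound the mass of the terms not owned by $i$. The smaller of the two conditional means of $v_\theta(l,y)$ given $y_i$ is $\bar v_\theta(l)-|\hat v_{\theta i}(l)|$. For each pair $(k,l)$, one value of $y_i$ makes (14) equal to $\delta$. Hence

$$\sum_\theta u_\theta(i,k)\big(\bar v_\theta(l)-|\hat v_{\theta i}(l)|\big)\le\delta.$$

Summing over $k$ and $l$ shows that these terms have total mass at most $2\delta(q+1)^2\le(q-1)/16$.

Next, consider a term with $p\ge1$ owners. Let $Y(l,y)$ be the sum, over its owners $i'$, of $\operatorname{sign}(\hat v_{\theta i'}(l))(-1)^{y_{i'}}$, with $\operatorname{sign}0=1$. Under the probability measure on pairs $(l,y)$ proportional to $v_\theta$, the mean of $Y$ is at least $p/2$. Since $Y\le p$, the event $Y\ge p/4$ has measure at least $1/4$.

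For fixed $l$ and uniform $y$, Hoeffding's inequality bounds the probability of this event by $e^{-p/32}$. Every summand in (14) is at most $q+1$. Thus the mass of the term is at most $4(q+1)^3e^{-p/32}$. Choose $p^*=O(\log q)$ so that this is at most $1/(16qp)$ for all $p\ge p^*$. The terms owned by $i$ with $p_\theta\ge p^*$ then have total mass at most $R_i/(16q)\le1/16$.

Averaging (14) over $y$ now gives

$$\tfrac12|k-l|+\delta=N_{kl}+E_{kl},$$

where $N$ collects the terms owned by $i$ with $p_\theta<p^*$, and $E\ge0$ has entry sum at most $(q-1)/8$. Take second differences in $k$ and restrict to $1\le k,l\le q-1$. The left side becomes the identity matrix. Hence $I=N'+E'$, where $\operatorname{rank}N'\le\operatorname{rank}N$ and $\sum_{k,l}|E'_{kl}|\le(q-1)/2$.

Let $\Pi$ be the orthogonal projector onto the kernel of $N'$. Its entries are at most one in absolute value, so

$$\dim\ker N'=\operatorname{tr}\Pi=\operatorname{tr}(E'\Pi)\le(q-1)/2.$$

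Therefore $N$ contains at least $(q-1)/2$ terms, and $R_i\ge(q-1)/(2p^*)$. □

We have not determined the best size for fixed $\varepsilon$. In particular, Theorems 5.2 and 5.3 leave open whether $O(m+n)$ inequalities suffice at bounded spread, with a constant depending on $\varepsilon$ and the spread. The size needed for exact dominance when $m/n\to\infty$ also remains undetermined.
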